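# Ill-conditioned sparse linear regression with bounded memory requires nearly exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a one-pass, memory-bounded procedure needs $d^{k^{1-o(1)}}$ observations to predict appreciably better than the zero vector in $k$-sparse linear regression, when the $d$ regressors are Gaussian with an unknown and severely ill-conditioned covariance. For any fixed $\gamma\in(0,1/3)$, the bound holds for $\exp((\log\log d)^3)\le k\le d^{\gamma/100}$, condition number $2^{O(b)}$ with $b=d^{1/3}$, and a memory of $d^{1/3-\gamma}$ words of $b$ bits. The exponent is optimal up to a factor $k^{o(1)}$, since trying all supports takes $\tilde O(k^2)$ words and $d^{O(k)}$ observations. The same problem is solvable from $O(k\log d)$ observations with $\tilde O(kd)$ words, and from $\mathrm{poly}(d)$ observations when one bit is communicated about each. Memory and communication constraints are therefore exponentially far apart for sparse regression.

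## 1. Introduction

A sparse regression vector has a short description, and one would like to learn it with memory comparable to that description. Steinhardt and Duchi (2015) show that this is possible for uncorrelated regressors: $\tilde O(B+k)$ bits and $\tilde O(kd/B)$ observations give constant error. Their lower bound has the same dependence on $d/B$ and holds even when only communication is limited, so in their setting the two resources behave alike. They identify the covariance assumption as their strongest and leave open how far it can be relaxed. We show that without it, limited memory can force a sample size close to that of exhaustive search, while limited communication still costs only a polynomial factor.

We first recall what is known about learning with bounded memory. Arguments based on communication or information give polynomial tradeoffs for detecting sparse structure (Shamir, 2014; Dagan and Shamir, 2018; Garg et al., 2026). For dense isotropic regression with subquadratic memory, Sharan et al. (2019) prove that accuracy $\epsilon$ needs $\Omega(d\log\log\frac1\epsilon)$ observations, and OpenAI (2026) obtains $\Omega(d\log\frac1\epsilon)$. Superpolynomial bounds are known for parities, sparse parities and related classes (Raz, 2016; Kol et al., 2017; Garg et al., 2018), and Pensia et al. (2027) extend that method to non-Gaussian component analysis. Those problems are hard for statistical queries, and hence already hard when few bits are communicated per observation (Steinhardt et al., 2016). Gaussian regression is easy in that model, so its hardness must have another source.

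Closest to our work in method are the exponential memory–query tradeoffs of Blanchard (2024) and Yu and Blanchard (2026) for convex feasibility. We borrow their idea of nested scales, each of which the procedure must relearn many times. Their oracles may change over time or react to the procedure, whereas our data are i.i.d. from one Gaussian distribution. We know of no published superpolynomial lower bound for sparse linear regression with enough memory to hold the solution.

### 1.1. Outline of results

We observe $n$ independent copies of
$$X\sim N(0,\Sigma),\qquad Y=\langle w^*,X\rangle+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }X. \tag{1}$$
The loss is the prediction error $\|\widehat w-w^*\|_\Sigma^2$, where $\|w\|_\Sigma^2=w^\top\Sigma w$. Let $\mathcal P$ consist of the pairs $(\Sigma,w^*)$ in dimension $d$ with
$$2^{-b}I\preceq\Sigma\preceq 2^bI,\qquad \|w^*\|_0\le k,\qquad \|w^*\|_\Sigma\le1 .$$
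A *word* is $b$ bits. For $b\ge\log d$, an accurate solution fits in $O(k)$ words.

We use the two models of Steinhardt and Duchi (2015), allowing randomization. A *memory-constrained* procedure keeps a $B$-bit state. It updates the state by an arbitrary time-dependent function of the state and the current observation, and computes $\widehat w$ from the final state. A *communication-constrained* procedure emits a short message about each observation and remembers all past messages.

Fix $\gamma\in(0,1)$ and suppose that
$$\exp\big((\log\log d)^3\big)\le k\le d^{\gamma/100},\qquad b\le d,\qquad 1\le B\le d^{-\gamma}\min\big\{b^2,\sqrt{bd}\big\}. \tag{2}$$
Put $k'=k\exp(-2(\log k)^{19/20})=k^{1-o(1)}$. Our main result (Theorem 2) is that
$$\inf_{\widehat w}\ \sup_{\mathcal P}\ \mathbb E\big[\|\widehat w-w^*\|_\Sigma^2\big]\ge1-o(1)\qquad\text{whenever } n\le d^{k'}. \tag{3}$$
The infimum is over memory-constrained procedures, whose output need not be sparse. The zero vector has error at most $1$.

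For $b=d^{1/3}$ and $\gamma<1/3$, Theorems 2 and 3 give the following picture for small constant error.

| Resource | Observations |
|---|---|
| $\tilde O(kd)$ words of memory | $O(k\log d)$ suffice |
| one bit communicated per observation | $\mathrm{poly}(d)$ suffice |
| $\tilde O(k^2)$ words of memory | $d^{O(k)}$ suffice |
| $d^{1/3-\gamma}$ words of memory | $d^{k^{1-o(1)}}$ are necessary |

When $k$ is a small power of $d$, the last row is $2^{d^{\Omega(1)}}$. The bound also reaches nearly linear memory. For $\gamma\le1/6$ and $b=d^{1-4\gamma}$, it applies to $B=d^{1-3\gamma}$ bits, which is still at least $k^{100}$ words.

The main restriction in (2) is that the logarithm of the condition number must exceed $\sqrt B$. We prove nothing about polynomially conditioned designs, polylogarithmic sparsity, or multiple passes.

### 1.2. Summary of techniques

The hard design hides the signal under a Gaussian mask, which is cancelled only by vectors in a public real linear code. The code contains $2^{k^{1-o(1)}}$ sparse vectors, yet each small set of coordinates supports only a space of very low dimension. Each coordinate also carries noise at a secret scale, chosen from $L=k^{1-o(1)}$ widely separated scales. To see one scale, a procedure must read the support of a codeword that avoids all coarser noise.

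In Section 2 we consider procedures that read few coordinates of each observation, and show that each additional scale doubles the number of observations they need. The argument combines random sampling in matroids (Karger, 1998) with a closure operation like that of Alekhnovich and Razborov (2001).

In Section 3 we remove the restriction on reading. We encrypt each coordinate with a Gaussian key and show that a memory-bounded procedure can be simulated, with the same memory, by one that reads few coordinates. This is a lifting theorem in the spirit of Göös et al. (2017). It needs a different proof, because every Gaussian observation leaks information about every key.

Appendix B constructs the code. It composes a tensor code with an inner consistency test, as in Arora and Safra (1998), and both parts rest on the lossless expanders of Kalev and Ta-Shma (2022).

**Notation.** Logarithms are natural and $[N]=\{1,\dots,N\}$. Asymptotics are as $d\to\infty$ with $\gamma$ fixed, uniformly under (2), and $d$ is always large. TV denotes total variation distance. For a subspace $\mathcal C\subseteq\mathbb R^N$, we write $\mathcal C(S)$ for its vectors supported in $S$. The support of a subspace is the union of the supports of its vectors.

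## 2. Lower bound for coordinate queries

The following proposition, proved in Appendix B, supplies the code. Let $K=\lfloor d^{1-\gamma/2}\rfloor$.

**Proposition 1** *There is an integer matrix $\Phi$ with $N\le d/13$ columns and $\|\Phi\|^2\le d^2-1$ whose kernel $\mathcal C$ satisfies:*

*(a) $\dim\mathcal C(S)\le\rho|S|$ whenever $|S|\le K$;*

*(b) $\mathcal C$ contains $2^H$ distinct $0/1$ vectors, each with $k_0\le k/13$ ones.*

*Here $H\le k$, $\rho k_0\ge1$, and $H/(\rho k_0)\ge k\exp(-\frac32(\log k)^{19/20})$.*

Set
$$\beta=\lfloor b/k^2\rfloor,\quad \eta=2^{-\beta},\quad s=2\Big\lceil\frac{100k(B+2k)}\beta\Big\rceil,\quad M=(B+3k)s,\quad L=\Big\lfloor\frac H{8\rho k_0\log d}\Big\rfloor .$$
Condition (2) gives $b\ge d^{\gamma/2}$, $s=O(1+k^3B/b)$ and $M=O(k^4d^{1-\gamma})$. Hence
$$\log d=o(k),\qquad\beta\ge k^3,\qquad s\log d=o(\beta),\qquad M=o(K),\qquad d^{k'}\le2^L\le2^k. \tag{4}$$
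A procedure may ignore observations, so we take $n=2^L$ from now on.

Give the coordinates independent *lifetimes* $\tau_j\in[L+1]$, with $\mathbb P(\tau_j>\ell)=\exp(-2\rho\ell\log d)$ for $0\le\ell\le L$. Let $A_\ell=\{j:\tau_j\ge\ell\}$. A *solution* is a vector from Proposition 1(b) supported in $A_{L+1}$. Let $U$ be the union of the supports of the solutions.

**Lemma 1** $\mathbb P(|U|>K)\ge2^{-k}$.

The proof is in Sec. A.1. Our prior draws $\tau$ conditioned on $|U|>K$, and then draws $j^*$ uniformly from $U$. Given these and a fixed sign, each observation $(z,Y)$ is generated by
$$y\sim N(0,1),\qquad z\mid y\sim N\big(\eta^{L+1}y\,e_{j^*},\ \Gamma\big),\qquad Y=\pm y+\epsilon, \tag{5}$$
where
$$\Gamma=\Phi^\top\Phi+\mathrm{diag}\big(\eta^{2\tau_j}\mathbf 1\{\tau_j\le L\}\big)+\eta^{2L+4}I .$$
An *$s$-query procedure* keeps a $B$-bit state. At each step it sees $Y$, adaptively reads at most $s$ coordinates of $z$, and updates its state.

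**Theorem 1** *Assume (2). For every $s$-query procedure, the TV distance between the laws of the final state under the two signs has expectation $o(1)$ under the prior, uniformly over procedures.*

### 2.1. Proof of Theorem 1

**Overview.** We first replace the true run by an ideal run, in which noise at a fine scale is absent unless a codeword exposes it (Lemma 2). We then show that an adaptive search finds few independent codewords that survive one more scale (Lemma 3). Applying this to time windows of doubling length bounds the number of coordinates exposed at the finest scale (Lemma 4).

**An ideal run.** Let $E_\ell(S)$ be the support of $\mathcal C(S\cap A_\ell)$. We say that $S$ *exposes* these coordinates *at level $\ell$*. Obtain $\widetilde\Gamma_S$ from the submatrix $\Gamma_S$ by deleting the term $\eta^{2\tau_j}$ for every $j\notin E_{\tau_j}(S)$.

In the ideal run, $Y\sim N(0,2)$ at each step. Suppose the procedure asks for coordinate $j$, and let $S$ be the set requested so far in this step, including $j$. It receives a draw from the conditional law of $z_j$, given the earlier answers of the step, under $N(0,\widetilde\Gamma_S)$. This run depends on $\tau$, but not on $j^*$ or the sign.

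**Lemma 2** *Fix $\tau$, $j^*$ and the sign. The TV distance between the true and ideal final states is at most $o(1)$ plus the probability that the ideal run exposes $j^*$ at level $L+1$.*

**Few codewords survive.**

**Lemma 3** *Let each coordinate of a set $A\subseteq[N]$ carry an independent label, which marks it as kept with probability $\exp(-2\rho\log d)$. Let a randomized process adaptively inspect at most $K/2$ labels, and let $R$ be the set of inspected coordinates that are kept. Then $\mathbb P(\dim\mathcal C(R)\ge t)\le e\,2^{-t}$.*

Lemmas 2 and 3 are proved in Secs. A.2 and A.3. The next lemma is where the size of the state enters.

**Lemma 4** *Let $\tau$ be unconditioned. With probability at least $1-e\,2^{-2k}$, the entire ideal run exposes at most $M$ coordinates at level $L+1$.*

**Proof** For $\ell\in[L]$, call a dyadic time window of length $2^\ell$ *bad* if it exposes at most $2M$ coordinates at level $\ell$ and more than $M$ at level $\ell+1$. A single step exposes at most $s\le M$ coordinates at level $1$. If no window is bad, induction shows that every dyadic window of length $2^\ell$ exposes at most $M$ coordinates at level $\ell+1$, as required.

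Fix a window of length $2^\ell$, start it from a fixed state, and condition on $A_1,\dots,A_\ell$. These sets determine $E_\ell(S)$, and for $\ell'\ge\ell$,
$$\mathcal C(S\cap A_{\ell'})=\mathcal C(E_\ell(S)\cap A_{\ell'}).$$
We can therefore run the window while inspecting only the lifetimes of coordinates exposed at level $\ell$. Stop before their number exceeds $2M\le K/2$. Lemma 3 applies with $A=A_\ell$ and with $A_{\ell+1}$ as the kept set.

The coordinates exposed at level $\ell+1$ form the support of a subspace of $\mathcal C(R)$ spanned by $s$-sparse vectors. There are thus at most $s\dim\mathcal C(R)$ of them, so the window is bad with probability at most $e\,2^{-B-3k}$.

Given $\tau$, the actual run depends on the past only through its state at the start of the window. Summing over the $2^B$ states and the fewer than $2^k$ windows proves the lemma. ■

**Proving Theorem 1.** By Lemma 1, conditioning on $|U|>K$ raises the failure probability in Lemma 4 to at most $e\,2^{-k}$. Given $\tau$, the ideal run is independent of $j^*$. It therefore exposes $j^*$ at level $L+1$ with probability at most $e\,2^{-k}+M/K=o(1)$. Apply Lemma 2 to each sign. ■

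## 3. Lower bound for general procedures

We now encode $z$ so that seeing the whole encoding is no more useful than reading $s$ coordinates. Put $\omega=2^{-5\beta}$ and $\zeta=\omega^2\eta^{L+2}$. Draw independent *keys* $u_j,u_j'\sim N(0,I_6)$ once and for all. For each observation, draw fresh $g_j,g_j'\sim N(0,I_6)$ and $\xi_j,\xi_j'\sim N(0,1)$, and set
$$v_j'=\langle u_j',g_j'\rangle+\zeta\xi_j'+\omega z_j,\qquad v_j=\langle u_j,g_j\rangle+\zeta\xi_j+\omega v_j',\qquad X=(g_j,g_j',v_j)_{j\in[N]}. \tag{6}$$
Let $\bar X$ be the variant in which the terms $\omega z_j$ and $\omega v_j'$ are clipped to $\mathcal I=[-2^{-4\beta},2^{-4\beta}]$. Write $\delta=2^{-2k}$.

**Proposition 2** *Let $f:\mathbb R^{13N}\to\{0,1\}^B$ be a randomized map. For each value of the keys there is a randomized algorithm that adaptively reads at most $s$ coordinates of $z$, with the following property. For every fixed $z$, with probability at least $1-2^{-B}\delta$ over the keys, its output is within TV distance $6N\delta$ of $f(\bar X)$.*

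The failure probability is small enough for a union bound over memory states, which gives our main result.

**Theorem 2** *Assume (2). Every memory-constrained procedure with $B$ bits and $n\le d^{k'}$ observations has $\mathbb E\|\widehat w-w^*\|_\Sigma^2\ge1-o(1)$ for some $(\Sigma,w^*)\in\mathcal P$.*

**Proof** Draw $(\tau,j^*)$ from the prior and the keys independently. Generate $(X,Y)$ by (5) and (6), padding $X$ to dimension $d$ with independent standard normals. By Chebyshev's inequality, clipping affects some observation with probability $O(nd^34^{-\beta})=o(1)$.

Apply Proposition 2 to the update map for each time, state and value of $Y$. For fixed keys, this gives an $s$-query procedure with the same states. Summing the failure probabilities over times and states, its final state differs from the original by expected TV distance at most $n(6N\delta+\delta)+o(1)=o(1)$. By Theorem 1, the laws $P_\pm$ of $\widehat w$ under the two signs have expected TV distance $o(1)$. We may therefore fix $\tau$, $j^*$ and keys of norm at most $d$ with $\mathrm{TV}(P_+,P_-)=o(1)$.

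We check that these data are nearly those of two instances in $\mathcal P$. The vector $X$ is the image of $(g,g',\omega^2z+\zeta\xi+\omega\zeta\xi')$ under a linear map whose norm and inverse norm are $O(d)$. So its covariance $\Sigma$ has eigenvalues $2^{\pm O(k\beta)}$, which lie in $[2^{-b},2^b]$.

Take a solution whose support $J$ contains $j^*$, and define $w$ by
$$\langle w,X\rangle=\eta^{-(L+1)}\omega^{-2}\sum_{j\in J}\big(v_j-\langle u_j,g_j\rangle-\omega\langle u_j',g_j'\rangle\big).$$
This vector is $k$-sparse. Since $\Phi\mathbf 1_J=0$ and $J\subseteq A_{L+1}$, the variable $\langle w,X\rangle-y$ has variance $O(k\eta^2)$. The same holds after rescaling so that $\|w\|_\Sigma=1$. Replacing $\pm y+\epsilon$ by $\pm\langle w,X\rangle+\epsilon$ thus changes the law of the sample by TV distance $O(n\sqrt k\,\eta)=o(1)$.

Both $(\Sigma,w)$ and $(\Sigma,-w)$ belong to $\mathcal P$. Since $\|\widehat w-w\|_\Sigma^2+\|\widehat w+w\|_\Sigma^2\ge2$, the average of their risks is at least $1-o(1)$. ■

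### 3.1. Proof of Proposition 2

**Overview.** A map can depend on $z_j$ by storing much of the $j$th block or by knowing the $j$th key. We flag both events. Few keys are known, and the algorithm reads those coordinates first. The outer layer of (6) then shows that the output depends only on a small flagged set. The inner layer shows that this set can be sampled without reading anything further.

**Types.** Let $P_{u,t}$ be the law of a *block* $(g,\langle u,g\rangle+\zeta\xi+t)$. A Borel set $A$ has *type 0* for $u$ if
$$\inf_{t\in\mathcal I}P_{u,t}(A)\ge(1-\delta)\sup_{t\in\mathcal I}P_{u,t}(A).$$
Otherwise it has *type 1* if the supremum is at most $2^{-\beta}$, and *type 2* if not. Put $\delta_1=\delta\,2^{-2\beta-1}$. The next two lemmas are proved in Secs. A.4 and A.5.

**Lemma 5** *Fix $A$, and let $u\sim N(0,I_6)$ be conditioned on the values of any two linear functionals. Then $A$ has type 2 for $u$ with probability at most $\delta_1$.*

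**Lemma 6** *Let $u_j,g_j\sim N(0,I_6)$ be independent and $x_j^0=(g_j,\langle u_j,g_j\rangle)$. For each $j$ in a set $S$, let $\psi_j\in[0,1]$ be a function of $(u_{\le j},x^0_{>j})$ with $\mathbb E[\psi_j\mid u_{<j},x^0_{\ge j}]\le\delta_1$. Then*
$$\mathbb P\big(\mathbb E[\psi_j\mid u]\ge\delta\text{ for all }j\in S\big)\le48k\,2^{|S|-\beta|S|/(24k)}.$$

**Flagging.** Fix keys $u_j$, shifts $t_j\in\mathcal I$ and a set $T\subseteq[N]$. Let the blocks $x_j\sim P_{u_j,t_j}$ be independent. Let $F_0(\sigma\mid x_1,\dots,x_N)$ be a subprobability kernel on a finite set of labels $\sigma$. We integrate out the blocks in order, appending a flag $c_j\in\{0,1,2\}$ for each. For $\lambda=(\sigma,c_{<j})$ and $\theta\in[0,1]$, put
$$A_{\lambda\theta}=\{x_j:F_{j-1}(\lambda\mid x_j,x_{>j})>\theta\},$$
$$F_j(\lambda,c_j\mid x_{>j})=\int_0^1\mathbf 1\{A_{\lambda\theta}\text{ has type }c_j\text{ for }u_j\}\,p_j(A_{\lambda\theta})\,d\theta .$$
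Here $p_j(A)=\inf_{t\in\mathcal I}P_{u_j,t}(A)$ for type 0, and $p_j(A)=P_{u_j,t_j}(A)$ for the other types. For $j\in T$ we instead set $c_j=0$ and integrate against $P_{u_j,t_j}$. Induction on $j$ gives three facts.

1. Summing $F_j$ over $c_j$ gives between $1-\delta$ and $1$ times $\int F_{j-1}\,dP_{u_j,t_j}$.
2. $F_N(\sigma,c)$ depends on $t_j$ only for $j\in T\cup\operatorname{supp}c$.
3. $F_N(\sigma,c)\le2^{-\beta i}$ if $c$ has $i$ ones. Indeed, no step increases the supremum of the kernel over the remaining blocks, and a flag 1 multiplies it by at most $2^{-\beta}$.

Let $\psi_j=\sum_\lambda F_j(\lambda,2\mid x_{>j})$. By fact 1, its mean bounds the final mass of the labels with $c_j=2$. For a fresh block $x\sim P_{u_j,t_j}$ and $j\notin T$,
$$\psi_j=\mathbb E_x\sum_\lambda\int_0^1\mathbf 1\{x\in A_{\lambda\theta}\}\,\mathbf 1\{A_{\lambda\theta}\text{ has type 2 for }u_j\}\,d\theta .$$
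The sets $A_{\lambda\theta}$ do not depend on $u_j$, and $\sum_\lambda\int_0^1\mathbf 1\{x\in A_{\lambda\theta}\}\,d\theta\le1$. Conditioning on $x_j^0$, on $x$ and on the noise in $x$ reveals only two linear functionals of $u_j$. By Lemma 5, the function $\psi_j$, averaged over $\xi_{>j}$, satisfies the hypothesis of Lemma 6.

**Two layers.** Fix all keys, $T$ and $z$. First condition on the inner blocks $x_j'=(g_j',v_j')$ and flag the outer blocks $(g_j,v_j)$, starting from the kernel of $f$. This gives $F_N(\sigma,c\mid x')$. Call $c$ *short* if it has no twos and at most $s/2$ ones.

Next flag the inner blocks, starting from the kernel $\sum_\sigma F_N(\sigma,c\mid x')$ on the short labels $c$. Let $\pi(c)$ be the resulting mass of the label $c$ with all inner flags zero. By fact 2, $\pi$ depends on $z$ only through $z_T$.

In either layer, the *weight* of $j$ is the mean of $\psi_j$ over everything except the keys.

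**Reading the known keys.** Let $z^T$ agree with $z$ on $T$ and vanish elsewhere. Start with $T=\emptyset$. While some $j\notin T$ has weight at least $\delta$ in some layer under $(T,z^T)$, read $z_j$ and add $j$ to $T$. Abort if $|T|$ reaches $s/2$.

Fix $z$ and a possible sequence of $s/2$ pairs (coordinate, layer). The sequence determines all the intermediate sets $T$ and inputs $z^T$. One layer occurs at least $s/4$ times, and we apply Lemma 6 to it, conditionally on the keys of the other layer. A union bound over sequences, together with (4), bounds the probability of aborting by
$$(2N)^s\cdot48k\,2^{s-\beta s/(96k)}\le2^{-\beta s/(200k)}\le2^{-B}\delta .$$

**Sampling the output.** Suppose the loop does not abort, and evaluate $\pi$ under $z^T$. Each layer loses mass at most $N\delta$ through fact 1, and at most $N\delta$ to labels containing a two. By fact 3 and (4), the remaining losses in the outer and inner layers are at most
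$$2^B\sum_{i>s/2}(N2^{-\beta})^i\le\delta\qquad\text{and}\qquad(N+1)^{s/2}\sum_{i\ge1}(N2^{-\beta})^i\le\delta .$$
Hence $\sum_c\pi(c)\ge1-6N\delta$.

Under the true $z$, let $G(\sigma,c)=\mathbb E_{x'}F_N(\sigma,c\mid x')$ and $G(c)=\sum_\sigma G(\sigma,c)$. By fact 2, these depend only on the coordinates of $z$ in $T\cup\operatorname{supp}c$. Since $\pi$ is the same under $z$ and $z^T$, fact 1 gives
$$\pi(c)\le G(c),\qquad\sum_cG(\sigma,c)\le\mathbb P(f(\bar X)=\sigma).$$
The algorithm draws $c$ from $\pi$, reads $z$ on $\operatorname{supp}c$, and outputs $\sigma$ with probability $G(\sigma,c)/G(c)$. With the leftover probability it outputs anything. Its output law and the law of $f(\bar X)$ both dominate $\sum_c\pi(c)G(\cdot,c)/G(c)$, which has mass at least $1-6N\delta$. ■

## 4. Algorithms and upper bounds

The upper bounds use standard methods. We record them to show that the exponent in Theorem 2 is nearly optimal and that the difficulty is specific to memory.

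**Theorem 3** *Let $b\ge\log d$ and fix a small $\alpha>0$. On $\mathcal P$, error $O(\alpha)$ is achievable with probability $0.9$ using any one of the following:*

*(a) $O(kd\log d)$ words and $O(k\log d)$ observations;*

*(b) $O(k^2\log d)$ words and $O(d^kk\log d)$ observations;*

*(c) one communicated bit per observation and $\mathrm{poly}(d,b)$ observations.*

**Proof** Write $R(w)=\|w-w^*\|_\Sigma^2$. Restrict to a grid of $k$-sparse vectors with $O(b)$-bit entries, fine enough that one of them is supported in $\operatorname{supp}w^*$ and has $R\le\alpha$. On a batch of $O(k\log d)$ observations, let $\widehat R(w)$ be the empirical squared loss of $w$ minus that of $w^*$. Apply concentration of Gaussian sample covariances (Vershynin, 2018, Theorem 4.6.1) to $(X_S,\epsilon)$ for all $|S|\le2k$. With probability at least $1-d^{-2k}$,
$$|\widehat R(w)-R(w)|\le\alpha(1+R(w))\quad\text{throughout the grid}, \tag{7}$$
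even when the data are rounded to $O(b)$ bits. For (a), store one batch and minimize $\widehat R$.

For (b), keep a candidate and visit all supports of size $k$. For each support $S$, store a fresh batch restricted to $S$ and the candidate's support. Switch to the best vector on $S$ if this lowers $\widehat R$ by more than $5\alpha$. By (7), the candidate has $R=O(\alpha)$ once the true support has been visited, and later switches do not increase $R$.

For (c), truncation and randomized rounding let us estimate the mean of a product of two Gaussians of bounded variance, to inverse polynomial accuracy, from polynomially many one-bit messages. Start with $Q=2^bI$. Find a symmetric estimate $\widehat C$ of $C=Q^{-1/2}\Sigma Q^{-1/2}$ with operator-norm error $1/8$, and set $Q'=Q^{1/2}(\widehat C+I/8)Q^{1/2}$. Then $\Sigma\preceq Q'\preceq\Sigma+Q/4$. After $O(b)$ such updates, $\Sigma\preceq Q\preceq2\Sigma$. Finally, estimate $C$ and $Q^{-1/2}\mathbb E[XY]$ to accuracy $\alpha$ and solve the resulting well-conditioned normal equations. ■

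## Appendix A. Deferred proofs

### A.1. Proof of Lemma 1

Each of the $2^H$ vectors is a solution with probability $\exp(-2\rho k_0L\log d)\ge2^{-H/2}$. The fraction that are solutions is at most one. So with probability at least $2^{-H/2-1}\ge2^{-k}$, there are at least $2^{H/2-1}$ solutions.

It remains to show that no set $S$ of size at most $K$ supports this many. We use Karger's contraction argument, as adapted to codes by Khanna et al. (2024). Let $a=\lceil\rho k_0\rceil$ and start from $\mathcal C(S)$. While the current space has dimension $i>a$, pick a uniform coordinate in its support and pass to the vectors that vanish there.

The support has size at least $i/\rho$, so a given $k_0$-sparse vector is retained with probability at least $(i-a)/i$. It is thus retained to the end with probability at least $N^{-a}$. The final space contains at most $2^a$ vectors with $0/1$ entries. Hence $S$ supports at most $(2N)^a=2^{o(H)}$ solutions. ■

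### A.2. Proof of Lemma 2

We claim that if $|S|\le s$ and $j\in S\setminus E_\ell(S)$, then
$$\eta^{2\ell}w_j^2\le d^{2s}\eta^2\,w^\top\Gamma_Sw\qquad\text{for all }w\in\mathbb R^S. \tag{8}$$
Let $\Psi$ be the restriction of $\Phi$ to the columns in $S$, with a row $e_i^\top$ appended for each $i\in S\setminus A_\ell$. Its kernel is $\mathcal C(S\cap A_\ell)$, which is orthogonal to $e_j$. The product of the nonzero eigenvalues of $\Psi^\top\Psi$ is a positive integer, and each is at most $d^2$. So each is at least $d^{-2s}$, and $w_j^2\le d^{2s}\|\Psi w\|^2$. Since $\|\Psi w\|^2\le\eta^{-2(\ell-1)}w^\top\Gamma_Sw$, the claim follows.

By (4), $sd^{2s}\eta^2\le\eta$. Thus (8) gives $(1-\eta)\Gamma_S\preceq\widetilde\Gamma_S\preceq\Gamma_S$. If $j^*\notin E_{L+1}(S)$, it also shows that the mean $\mu=\eta^{L+1}y\,e_{j^*}$ satisfies $\mu_S^\top\Gamma_S^{-1}\mu_S\le\eta y^2$. In that case the log densities of $N(\mu_S,\Gamma_S)$ and $N(0,\widetilde\Gamma_S)$ differ by
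$$O(\sqrt\eta)\,\big(s+y^2+(z_S-\mu_S)^\top\Gamma_S^{-1}(z_S-\mu_S)\big).$$
The same bound holds for their marginals, and hence for the conditional densities of the latest answer.

Give both runs the same $y$, $Y$ and internal randomness. Stop each just before a query that would expose $j^*$ at level $L+1$. In the true run, the quadratic form above is a sum of at most $s$ squared standard normal innovations, so its mean is at most $s$. By the chain rule, the KL divergence between the stopped transcripts is $O(ns^2\sqrt\eta)=o(1)$.

By Pinsker's inequality, the stopped transcripts can be coupled to agree with probability $1-o(1)$. If they agree and are not stopped, the final states agree. ■

### A.3. Proof of Lemma 3

For $E\subseteq A$, let $\phi(E)=\dim\mathcal C(E)-2\rho|E|$. We maintain a set $E$ of revealed labels, initially empty. When the process inspects $j\notin E$, replace $E$ by a set $E'$ that maximizes $\phi$ subject to $E\cup\{j\}\subseteq E'\subseteq A$ and $|E'|\le K$. Reveal all labels in the batch $D=E'\setminus E$.

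Each inspection lowers $\phi$ by at most $2\rho$, while $\phi(E)\le-\rho|E|$ by Proposition 1(a). So $|E|$ is at most twice the number of inspections, and the update is always possible. At all times, $E$ maximizes $\phi$ among its supersets of size at most $K$.

Let $\mathcal D$ be the projection of $\mathcal C(E')$ onto $D$. A subspace of $\mathcal D$ with support $D'$ has dimension at most
$$\dim\mathcal C(E\cup D')-\dim\mathcal C(E)\le2\rho|D'|.$$
The labels in $D$ are fresh. Generate the kept set by deleting each coordinate at rate one for time $2\rho\log d$. Consider the subspace of $\mathcal D$ that vanishes on the deleted coordinates. When its dimension is $i$, that dimension drops at rate at least $i/(2\rho)$. By comparison with a linear death process, the final dimension $Z$ is stochastically dominated by $\mathrm{Binomial}(|D|,1/d)$. Hence $\mathbb E[2^Z\mid\text{past}]\le(1+1/d)^{|D|}$.

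The batch raises the dimension of the codewords on revealed, kept coordinates by at most $Z$. The batches are disjoint, so $\mathbb E\,2^{\dim\mathcal C(R)}\le(1+1/d)^N\le e$. Apply Markov's inequality. ■

### A.4. Proof of Lemma 5

Conditioning further if necessary, $u$ is a fixed vector plus a standard Gaussian in a four-dimensional subspace. Let $\varphi(g,v)=\mathbb P((g,v+\zeta\xi)\in A)$. This lies in $[0,1]$ and has a bounded derivative in $v$. With $g,\tilde g$ independent,
$$\mathbb E_u\big(\partial_tP_{u,t}(A)\big)^2=\mathbb E_{g,\tilde g}\,\mathbb E_u\big[\partial_v\varphi(g,\langle u,g\rangle+t)\,\partial_v\varphi(\tilde g,\langle u,\tilde g\rangle+t)\big].$$
Given $g,\tilde g$, the two inner products have a Gaussian density $p$. Its precision matrix $\Omega$ is the inverse Gram matrix of the projections of $g,\tilde g$ onto the subspace. Integrating by parts bounds the inner expectation by
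$$\int|\partial_1\partial_2p|\le2\sqrt{\Omega_{11}\Omega_{22}}\le\Omega_{11}+\Omega_{22}.$$
Each $1/\Omega_{ii}$ has law $\chi^2_3$, so $\mathbb E\,\Omega_{ii}=1$. The oscillation of $P_{u,t}(A)$ over $\mathcal I$ therefore has mean at most $3\cdot2^{-4\beta}$.

Type 2 requires oscillation at least $\delta2^{-\beta}$. Its probability is thus at most $3\cdot2^{-3\beta}/\delta\le\delta_1$. ■

### A.5. Proof of Lemma 6

Let $D=12k$, and let $S'$ contain each element of $S$ independently with probability $1/D$. For $j\in S'$, put $\bar\psi_j=\mathbb E[\psi_j\mid u,g_{S'}]$. Let $Z$ count the $j\in S'$ with $\bar\psi_j\ge\delta/2$.

Fix $u$ in the event of the lemma, and fix $j\in S$. Tilt the law of $g$ by the density $\psi_j/\mathbb E[\psi_j\mid u]$, which does not involve $g_j$. The tilted law has KL divergence at most $\log(1/\delta)\le D/8$ from the original.

Divergence from a product measure is superadditive over a partition of the coordinates. Given $j\in S'$, the set $S'\setminus\{j\}$ is distributed as one class of a random partition of $S\setminus\{j\}$ into $D$ classes. So the marginal on $S'$ has expected divergence at most $1/8$, and expected TV distance at most $1/4$. Its density is $\bar\psi_j/\mathbb E[\psi_j\mid u]$, which is therefore below $1/2$ with probability at most $1/2$. Thus $\mathbb E[Z\mid u]\ge|S|/(2D)$. Since $Z\le|S|$,
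$$\mathbb P\big(Z\ge|S|/(4D)\,\big|\,u\big)\ge1/(4D).$$

For an upper bound, fix $S'$. Reveal the keys outside $S'$, then $x^0_{S'}$, and then the keys in $S'$ in increasing order. The value $\bar\psi_j$ is determined once $u_j$ is revealed. Just before that, its conditional mean is at most $\delta_1$. Each $j$ therefore contributes to $Z$ with conditional probability at most $2\delta_1/\delta=2^{-2\beta}$, and
$$\mathbb P\big(Z\ge|S|/(4D)\big)\le2^{|S|}\,2^{-2\beta|S|/(4D)}.$$
Comparing the two bounds proves the lemma. ■

## Appendix B. Construction of the code

Here we prove Proposition 1. Symbols other than $d,k,\gamma,K$ and those in its statement are local to this appendix. A *measure* on a finite set is a real-valued function, and its *atoms* are the points where it is nonzero. Its image under a map is obtained by summing over fibers. An element of a set $S$ *collides* under a map if another element of $S$ has the same image.

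### B.1. Hashing

The next lemma and its proof are due to Kalev and Ta-Shma (2022). We include the proof to fix the constants.

**Lemma 7** *Let $p\ge\nu$ be prime, and let $S$ be a nonempty set of polynomials of degree less than $\nu$ in $\mathbb F_p[t]$. Summed over $y\in\mathbb F_p$, the number of elements that collide modulo $(t-y)^s$ is at most $4\nu s(p|S|)^{1/s}|S|$.*

**Proof** Counting monomials gives a nonzero $Q(t,Y_0,\dots,Y_{s-1})$, of degree at most $D_0=(p|S|)^{1/(s+1)}$ in each variable, that vanishes at every jet $(y,f(y),\dots,f^{(s-1)}(y))$ with $f\in S$. The polynomial $Q[f]=Q(t,f,\dots,f^{(s-1)})$ has degree at most $D=\nu(s+1)D_0$. If $D\ge p$, the lemma is trivial. Otherwise $Q[f]=0$ for all $f\in S$.

Put $Q_0=Q$, and let $Q_{i+1}$ be the derivative of $Q_i$ in the last $Y$-variable that it contains. This sequence ends at a nonzero polynomial in $t$. For $f\in S$, let $i+1$ be the first index with $Q_{i+1}[f]\ne0$, and call $(f,y)$ regular if $Q_{i+1}[f](y)\ne0$. Each $f$ lies in at least $p-D$ regular pairs.

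The jet of a regular pair determines $i$. Repeatedly differentiating $Q_i[f]=0$ then determines all derivatives of $f$ at $y$, and hence $f$. So there are at least $(p-D)|S|$ distinct jets, and at most $2D|S|$ colliding pairs $(f,y)$. ■

Put $\theta=\gamma/20$ and $\Lambda=(\log k)^{19/20}$, and set
$$m=\lfloor(\log k)^{3/5}\rfloor,\quad r=\lfloor(ke^{-\Lambda})^{1/m}\rfloor,\quad s=\lceil2\log_2d\rceil,\quad\nu=rms,\quad q=64m\nu s.$$
Let $p$ be the least prime that is at least $(400\nu^2)^{1/\theta}$. Then $q\le p$ and $\log p=O((\log k)^{2/5})$. Put $h=\lfloor(1-\theta)\log_pd\rfloor$ and $h_0=\lfloor(1-\theta)h\rfloor$. For vector spaces over $\mathbb F_p$, Lemma 7 has three consequences.

**(H1)** Every space of dimension at most $\nu$ has $p$ linear *hashes* into $\mathbb F_p^{h_0}$ such that a measure with at most $3K$ atoms is zero if all its images are zero.

Use reduction modulo $(t-y)^{h_0}$. Since $(3pK)^{1/h_0}\le p^{1-\theta}$, the average fraction of atoms that collide is at most $4\nu^2p^{-\theta}\le1/100$. So some atom is alone in its fiber under some hash.

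**(H2)** Every space $V$ of dimension $v\in(h,\nu]$ has subspaces $U_y$, $y\in\mathbb F_p$, of dimension $e=\lfloor\theta v\rfloor$ with the following property. Let $\dim U\le2e$, let $S\subseteq V/U$ have size at most $3K$, and let $y$ be uniform. Then the expected fraction of $S$ that collides modulo $U+U_y$ is at most $1/100$, and $\mathbb P(U\cap U_y\ne0)\le1/100$.

Identify $V$ with the polynomials of degree less than $v$, and let $U_y$ consist of the multiples of $(t-y)^{v-e}$. We have $\log_p(3pKp^{2e})\le(1-6\theta)v\le(1-\theta)(v-e)$. Apply Lemma 7 to the union of the cosets in $S$, and to $U$ itself.

**(H3)** Let $V_0$ be the $\nu$-dimensional space of tuples $a=(a_0,\dots,a_{r-1})$ of polynomials of degree less than $ms$. For $y\in[q]$, let $\alpha_{y,i}$ be the remainder of $t^{ims}$ modulo $(t-y)^s$, and put $\mathrm{ev}_y(a)=\sum_ia_i\alpha_{y,i}$. If $S\subseteq V_0$ has size at most $3K$, then the fraction of $S$ that collides under $\mathrm{ev}_y$, averaged over $y\in[q]$, is at most $1/(8m)$.

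Indeed, $\mathrm{ev}_y(a)\equiv\sum_ia_it^{ims}$ modulo $(t-y)^s$, and $(3pK)^{1/s}\le2$. So the fraction is at most $8\nu s/q$.

### B.2. Representing a large table by small ones

Given a list of subspaces of $V$, a *system* assigns a measure $\mu_U$ on $V/U$ to each member $U$. Its *size* is its total number of atoms. It is *consistent* if every two measures $\mu_U,\mu_{U'}$ have the same image on $V/(U+U')$. The list is *sound* if every consistent system of size $t\le K$ consists of the images of a single measure on $V$ with at most $t$ atoms.

**Lemma 8** *The list $(U_y)_{y\in\mathbb F_p}$ of (H2) is sound.*

**Proof** Take a nonzero consistent system $(\mu_y)$ of size at most $K$, with supports $S_y$. Draw $(y_0,a_0)$ uniformly among the pairs with $a_0\in S_{y_0}$, and draw $y_1,y_2$ uniformly and independently. Write $W=U_{y_0}+U_{y_1}+U_{y_2}$. By two applications of (H2), $a_0$ collides in $S_{y_0}$ modulo $W$ with probability at most $2/100$.

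For a coset of $W$, let $n_i$ count the members of $S_{y_i}$ inside it. If some $n_i=1$, the coset has nonzero mass, so all $n_i\ge1$. Consequently, unless all $n_i=1$,
$$\textstyle\sum_in_i\le2\sum_{i:\,n_i\ge2}n_i .$$
Sum this over cosets and triples, and use the symmetry among the three indices. It follows that the coset containing $a_0$ has all $n_i=1$, except with probability $4/100$. The sum defining $W$ is direct, except with probability $2/100$. Fix $(y_0,a_0,y_1)$ so that both events hold for more than half of the values $y_2$.

For such a $y_2$, let $a_1$ and $a_2$ be the other two members in the coset. Consistency forces $a_0,a_1,a_2$ to have the same mass $c\ne0$ and to intersect pairwise. Write $a_0\cap a_1=\{x\}$. The point $x$ does not depend on $y_2$, because $a_1$ is the only member of $S_{y_1}$ that meets $a_0$. Moreover,
$$a_2\subseteq x+\big((U_{y_0}+U_{y_2})\cap(U_{y_1}+U_{y_2})\big)=x+U_{y_2}.$$
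Subtracting the images of a point mass $c$ at $x$ thus removes more than $p/2$ atoms and creates fewer than $p/2$. Induction on the size completes the proof. ■

**Lemma 9** *Let $\dim V\le\nu$, and let $\mathcal H$ be a list of subspaces of codimension at most $h_0$. Then $\mathcal H$ is contained in a sound list of at most $(|\mathcal H|+1)p^{O(\log\nu)}$ subspaces of codimension at most $h$.*

**Proof** If $\dim V\le h$, append the zero subspace. Otherwise take $e$ and the $U_y$ from (H2). Each member of $\mathcal H$ has dimension at least $e$, so choose an $e$-dimensional subspace inside it. Call these subspaces and the $U_y$ the *children*.

For each child $U$, we prescribe a list of subspaces of $V/U$:

- Each member of $\mathcal H$ is prescribed for its own child.
- For every child $U$ and every $y$, the kernels of the $p$ hashes of $V/(U+U_y)$ are prescribed for both $U$ and $U_y$.

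Construct sound lists for the spaces $V/U$ recursively, pull them back to $V$, and concatenate them. The lengths of the prescribed lists, each increased by one, sum to at most $4p^3(|\mathcal H|+1)$. The recursion has depth $O(\log\nu)$, which gives the size bound.

Now take a consistent system of size $t\le K$. By induction it gives measures $\mu_U$ on $V/U$ for all children, with at most $t$ atoms in total. By (H1), $\mu_U$ and $\mu_{U_y}$ have the same image on $V/(U+U_y)$. Lemma 8 gives a measure $\mu$ on $V$, with at most $t$ atoms, whose images are the $\mu_{U_y}$.

For any other child $U$, consider the difference between $\mu_U$ and the image of $\mu$. It has at most $2K$ atoms and vanishes modulo every $U+U_y$, so it is zero by (H2). ■

### B.3. Proof of Proposition 1

**The matrix.** The maps $\mathrm{ev}_y$ take values in the polynomials of degree less than $(m+1)s\le\nu$. Fix hashes for that space. Apply Lemma 9 to $V_0$, prescribing the kernels of the $qp$ compositions of a hash with an $\mathrm{ev}_y$. This gives a sound list of length $G=\exp(O((\log k)^{4/5}))$.

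For every axis-parallel line in $[q]^m$ and every member $U$ of the list, create a *table* with one coordinate for each element of $V_0/U$. The rows of $\Phi$ impose two kinds of constraints.

1. The tables of each line form a consistent system.
2. Suppose lines in directions $l$ and $l'$ meet at $(y_1,\dots,y_m)$. For each hash, the table of the first line for $\mathrm{ev}_{y_l}$ and the table of the second for $\mathrm{ev}_{y_{l'}}$ define the same measure on $\mathbb F_p^{h_0}$.

By (2), $\log\log d\le(\log k)^{1/3}$. The number of tables is therefore
$$k_0=mq^{m-1}G\le r^m\exp\big(O((\log k)^{14/15})\big)\le k/13,$$
and $N\le k_0p^h\le d/13$. The entries of $\Phi$ lie in $\{0,\pm1\}$, with at most $k_0$ nonzero entries per column. So $\|\Phi\|^2\le Nk_0\le d^2-1$.

Set $H=r^m$ and $\rho=2(4m/q)^{m-1}$. Then $ke^{-\Lambda}2^{-m}\le H\le k$ and $1\le\rho k_0\le\exp(O((\log k)^{4/5}))$. This gives the numerical claims.

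**Many sparse vectors.** Let $x$ be a $0/1$ array indexed by $\{0,\dots,r-1\}^m$. Define its value at a point by
$$x(y_1,\dots,y_m)=\sum_ix_i\prod_{l=1}^m\alpha_{y_l,i_l}.$$
Along a line in direction $l$, this equals $\mathrm{ev}_{y_l}(a)$ for some $a\in V_0$. In each table of that line, put a one at the coset of $a$. The resulting vector lies in $\mathcal C$ and has $k_0$ ones.

By (H1), this vector determines all the point values. By (H3), the values $\mathrm{ev}_y(a)$ determine $a$, so we can undo one direction at a time and recover $x$. This proves (b).

**Low dimension on small sets.** Let $|S|\le K$. By soundness, each vector in $\mathcal C(S)$ is represented by measures $\mu_\lambda$ on $V_0$, one for each line $\lambda$, with at most $|S|$ atoms in total. By (H1) and (H3), a measure with at most $3K$ atoms that vanishes in all the prescribed tables is zero. The representation is therefore unique and linear, and it is injective because it determines the tables. By (H1), the lines through a point induce the same measure on the value at that point.

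We thus have a space $\mathcal W\cong\mathcal C(S)$ of families $(\mu_\lambda)$. Let $\mathcal E$ be its support, a set of pairs $(\lambda,a)$. A generic member of $\mathcal W$ has support exactly $\mathcal E$, so $|\mathcal E|\le|S|$. We show that $\dim\mathcal W\le\rho|\mathcal E|$, and likewise for every subspace of $\mathcal W$, by induction on the size of the support.

An *incidence* is an element $(\lambda,a)\in\mathcal E$ together with a point of $\lambda$. There are $q|\mathcal E|$ incidences. By (H3), at most a fraction $1/(8m)$ of them collide with another element on the same line.

Group the incidences by point and by value at that point. Call a group *clean* if it has exactly one element from each of the $m$ lines through the point. An element that does not collide gives its value nonzero mass in some member of $\mathcal W$, so every other line through the point contributes to its group. Hence every group that is not clean contains a collision, and it contains at most $m-1$ incidences that do not collide. At least $\frac78q|\mathcal E|$ incidences therefore lie in clean groups.

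Regard the clean groups as the edges of an $m$-uniform hypergraph on $\mathcal E$, whose degrees are at most $q$. Repeatedly delete vertices of degree less than $q/(4m)$. This removes at most $q|\mathcal E|/(4m)$ edges. So at least $5q|\mathcal E|/(8m)$ edges remain, and hence more than half of the vertices remain.

Each remaining component has at least $(q/4m)^{m-1}$ vertices. To see this, start at a vertex on a line in direction $1$, follow any of its edges to the vertex in direction $2$, and continue up to direction $m$. Each move has at least $q/(4m)$ choices, and the final line records all of them.

Every member of $\mathcal W$ is constant on each component. The subspace that vanishes on all remaining vertices thus has codimension at most $\rho|\mathcal E|/2$. Its support has size at most $|\mathcal E|/2$, so by induction its dimension is at most $\rho|\mathcal E|/2$. This proves (a). ■
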